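# No-Regret Q-Learning and Stationary Correlated Equilibria: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—The main theorem of Hakami and Dehghan states that their constrained no-regret $Q$-learning scheme (CNR$Q$) converges to the stationary correlated equilibria of a general-sum stochastic game. We show that this theorem is false, so it cannot be proved at full strength. For every discount factor we give a game with two agents, three states and strictly positive transition probabilities. For all small exploration rates, with positive probability, CNR$Q$ does not converge in this game and stays a fixed distance from every equilibrium. We also give a short direct proof of a corrected theorem. The claimed conclusion holds, up to the exploration error, whenever the policy iterates converge, and it holds unconditionally in single-agent and two-agent zero-sum games. No differential inclusions are used.

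## I. INTRODUCTION

### A. Research Background

In a normal-form game, regret matching drives empirical play to the set of correlated equilibria (CE) [2]. The CNR$Q$ algorithm of Hakami and Dehghan [1] runs regret matching at each state of a stochastic game, with payoffs supplied by a slower $Q$-learning recursion. Their main result ([1], Theorem II) asserts convergence to the stationary CE. Its proof uses the asynchronous stochastic approximation theory of Perkins and Leslie [3], and it is still cited as established [4].

Several results give reason for doubt, but none decides the question. The closest is due to Zinkevich, Greenwald and Littman [5], who show that multi-agent value iteration can fail to find stationary equilibria. However, CNR$Q$ keeps its own policy iterate and uses vanishing steps, and some combinations of no-regret learning with $Q$-updates do converge in experiments on such games [6]. Computing stationary coarse CE is PPAD-hard [7], [8], but this does not exclude slow asymptotic convergence. On the positive side, two-timescale fictitious play converges in zero-sum games [9], and actor-critic methods reach a weaker, distributional notion of equilibrium in general games [4]. We know of no earlier counterexample to the theorem in [1].

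### B. Contributions and Outline

We do not prove the theorem of [1] as stated, because it is false. Our results are as follows.

- We prove a corrected theorem (Theorem I) from one averaging lemma. The regret estimate is the argument of Blackwell [10] and Hart and Mas-Colell [2]. The contraction step follows the classical analysis of $Q$-learning [11], [12].

- We refute the original claim (Theorem II) for the stochastic algorithm itself, with its prescribed initialization, even when only approximate convergence is required. Encoding numbers in mixed strategies is an idea from hardness proofs [7], [13]. Altering a process on a set it should avoid, and then comparing laws, is a device from urn theory [14].

Beyond basic facts on martingales, matrix games and contractions, the proofs are self-contained. In II we define the model and the example, and in III we state the algorithm and the claim. In IV we prove the corrected theorem, and in V we analyze the example. We conclude in VI.

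## II. CONSTRAINED GENERAL-SUM STOCHASTIC GAME

### A. The Model

There are $K$ agents, a finite state set $\mathcal S$, transition probabilities $\mathcal P_{sas'}$ and a discount factor $\rho\in(0,1)$. Agent $k$ has an action set $A_k$ of size at most $m$, and $A=\prod_kA_k$.

As in ([1], Theorem II), the Lagrange multipliers $\lambda_k$ are frozen. Agent $k$'s reward is then its Lagrangian $r_k=u_k-\lambda_k(c_k-\bar D_k)$, formed from its utility $u_k$, cost $c_k$ and budget $\bar D_k$. We assume $|r_k|\le L$ and write $g_k=(1-\rho)r_k$.

Let $\Pi=\Delta(A)^{\mathcal S}$ be the set of stationary joint policies. We use the maximum norm $\|Q\|$ for tables $Q=(Q_k(s,a))$, and $\|\pi\|_1=\max_s\sum_a|\pi_s(a)|$ for policies. Define

$$V_{k,s}(Q,\pi)=\sum_a\pi_s(a)Q_k(s,a),\qquad H_k(Q,\pi)(s,a)=g_k(s,a)+\rho\sum_{s'}\mathcal P_{sas'}V_{k,s'}(Q,\pi).$$

The map $H(\cdot,\pi)$ is a $\rho$-contraction. Its fixed point $Q^\pi$ is continuous in $\pi$, and $\|Q^\pi\|\le L$.

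### B. Stationary Correlated Equilibria

For $x\in\mathbb R^A$, the regret matrix of agent $k$ at state $s$ has entries

$$\mathcal R_{k,s}(Q,x)_{ij}=\sum_{a_{-k}}x(i,a_{-k})\,[Q_k(s,j,a_{-k})-Q_k(s,i,a_{-k})].$$

Put $\operatorname{reg}(Q,\pi)=\max_{k,s,i,j}\mathcal R_{k,s}(Q,\pi_s)_{ij}$ and $\operatorname{gap}(\pi)=\operatorname{reg}(Q^\pi,\pi)$.

**Definition 1** (as in [1]). *A policy $\pi\in\Pi$ is a stationary CE if $\operatorname{gap}(\pi)=0$.*

The gap is continuous and $\Pi$ is compact, so a policy with a small gap is close to a stationary CE. Also,

$$\operatorname{gap}(\pi)\le\operatorname{reg}(Q,\pi)+2\|Q-Q^\pi\|.\tag{1}$$

### C. Illustrative Example

Fix $\rho$ and let $0<\theta<\rho/2$. The game $\Gamma_\theta$ has agents $1,2$, states $0,1,2$, and actions $1,2,3$ for each agent. At state $k\in\{1,2\}$, agent $k$ chooses a row $i$ and agent $\bar k=3-k$ chooses a column $j$. Let

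$$M(w)=\begin{pmatrix}w&0&0\\0&1&0\\-2&2&0\end{pmatrix},\qquad N=\begin{pmatrix}0&1&-1\\0&-1&-1\\0&-1&-1\end{pmatrix},\qquad b_1=7,\quad b_2=-7.$$

- **Rewards.** Both rewards vanish at state $0$. At state $k\in\{1,2\}$,
$$g_k(k,i,j)=10\,\mathbb I_{\{j=2\}}+\theta M(-4)_{ij},\qquad g_{\bar k}(k,i,j)=N_{ij}+b_{\bar k}\,(1-2\,\mathbb I_{\{i=2\}}).$$
We may take $L=11/(1-\rho)$.

- **Transitions.** Put $\tau(s,a)=\theta$ if $s\in\{1,2\}$ and $a=(1,1)$, and $\tau(s,a)=\theta^2$ otherwise. Then
$$\mathcal P_{sa1}=\mathcal P_{sa2}=\tau(s,a)/\rho,\qquad \mathcal P_{sa0}=1-2\tau(s,a)/\rho .$$

- **Constraints.** Take $c_k\equiv0$ and $\bar D_k=1$. The constraints are strictly feasible, and the multiplier iterates of [1] remain at their initial value $0$. So in this game the full three-timescale algorithm coincides with the frozen one.

Only the two entries $Q_k(k,1,1)$ have continuation terms large enough to affect play. Near equilibrium, each of them reinforces itself. Far from equilibrium, the opposite signs of $b_1$ and $b_2$ prevent them from settling.

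## III. LEARNING STATIONARY CORRELATED EQUILIBRIA

### A. The CNR$Q$ Algorithm

The parameters are an exploration rate $\varepsilon\in(0,1)$, a smoothing $\Upsilon\ge0$ of the positive part with $|\Upsilon(x)-x^+|\le\delta$, and a fixed inertia constant $\mu$. The last is large enough that the matrices $T$ below are stochastic.

Let $\phi^n(s)$ and $\upsilon^n(s,a)$ count the visits to $s$ and to $(s,a)$ up to stage $n$. Write $\gamma_n=\gamma(\phi^n(s^n))$ and $\alpha_n=\alpha(\upsilon^n(s^n,a^n))$, and let $e_a$ be the unit vector at $a$. Starting from $\pi^0=0$, $Q^0=0$ and $R^0=0$, stage $n$ proceeds as follows, with $s=s^n$.

1. Agent $k$ forms the stochastic matrix $T$ with off-diagonal entries $\Upsilon((R^n_{k,s})_{ij})/\mu$. It draws $a_k^n$, independently of the others, from an $\varepsilon$-soft invariant measure $p$ of $T$. Then $s^{n+1}$ is drawn.
2. $\pi_s^{n+1}=(1-\gamma_n)\pi_s^n+\gamma_ne_{a^n}$.
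3. $Q_k^{n+1}(s,a^n)=(1-\alpha_n)Q_k^n(s,a^n)+\alpha_n[g_k(s,a^n)+\rho V_{k,s^{n+1}}(Q^n,\pi^{n+1})]$.
4. $R^{n+1}_{k,s}=(1-\gamma_n)R^n_{k,s}+\gamma_n\mathcal R_{k,s}(Q^{n+1},e_{a^n})$.

All other entries are unchanged.

Two versions of $p$ appear in [1]. Let $\nu$ be uniform on $A_k$. Table III there takes $p=(1-\varepsilon)\hat p+\varepsilon\nu$ with $\hat pT=\hat p$, whereas (31)–(32) there take $p=(1-\varepsilon)pT+\varepsilon\nu$. We cover both, since we use only their common properties

$$p_i\ge\varepsilon/m,\qquad \sum_i|(pT-p)_i|\le2\varepsilon.\tag{2}$$

We make the following assumptions.

- **(A1)** The steps $\alpha(n),\gamma(n)\in(0,1]$ are square-summable but not summable, and $\alpha(n)/\gamma(n)\to0$.
- **(A2)** $\alpha$ is non-increasing and $\sup_n\alpha(n)/\alpha(2n)<\infty$.
- **(A3)** Almost surely, every state is visited infinitely often.

Condition (A2) is the step regularity required in [3], on which [1] relies. For example, $\alpha(n)=1/n$ and $\gamma(n)=n^{-2/3}$ are admissible. Condition (A3) follows from the irreducibility assumed in [1], and it is automatic in $\Gamma_\theta$. The effect of exploration and smoothing is measured by

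$$\eta=2\sqrt{L(\mu\varepsilon+m\delta)}.$$

### B. The Convergence Claim

Theorem II of [1] says that $(Q^n,\pi^n)$ converges to the stationary CE and their action values. For fixed $\varepsilon$ this cannot be exact, since dominated actions continue to be played. Indeed, [1] reads its theorem as convergence to a small neighborhood of the CE set. We therefore examine the following weaker statement.

**Claim (C).** *Given a game, admissible steps and a neighborhood of the set of stationary CE, if $\varepsilon$ and $\delta$ are small enough, then almost surely all limit points of $\pi^n$ lie in that neighborhood.*

The error in [1] is in its Lemma VI. That lemma checks that $H(\cdot,\pi)$ is a contraction for each *fixed* $\pi$. In the slow dynamics, however, $\pi$ is a CE of the current table $Q$ and moves with it. The composed map need not be a contraction.

## IV. CONVERGENCE ANALYSIS

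### A. An Averaging Lemma

**Lemma I.** *Let $\kappa_n\in[0,1]$ with $\sum\kappa_n=\infty$, and suppose that $\sum\kappa_n\xi_n$ converges. If*
$$x_{n+1}\le(1-\kappa_n)x_n+\kappa_n(h_n+\xi_n),$$
*then $\limsup x_n\le\limsup h_n$.*

***Proof.*** Put $t_n=\sum_{l\ge n}\kappa_l\xi_l$ and $\tilde x_n=x_n+t_n$. Then $t_n\to0$ and $\tilde x_{n+1}\le(1-\kappa_n)\tilde x_n+\kappa_n(h_n+t_n)$. For $c>\limsup h_n$, eventually $(\tilde x_{n+1}-c)^+\le(1-\kappa_n)(\tilde x_n-c)^+$. Hence $(\tilde x_n-c)^+\to0$. ∎

In our applications, $\xi_n$ is a bounded martingale difference, $\kappa_n$ is predictable, and $\sum\kappa_n^2$ is bounded by a constant. The series $\sum\kappa_n\xi_n$ is then an $L^2$-bounded martingale, so it converges almost surely.

### B. The Two Timescales

For use in V, we allow the transition kernel at stage $n$ to depend on the past. Let $H^n$ denote $H(Q^n,\pi^{n+1})$ computed with that kernel.

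By induction, each $\pi^n_s$ is a sub-probability vector, $\|Q^n\|\le L$, and the entries of $R^n$ are at most $2L$ in absolute value. By (A1) and (A3), the mass of $\pi_s^n$ tends to $1$ and $\pi^{n+1}-\pi^n\to0$. Thus $(Q^n,\pi^n)$ and $(Q^n,\pi^{n+1})$ have the same limit points, and their policy components lie in $\Pi$.

**Lemma II.** *Under (A1)–(A3), almost surely:*

*(a) entry by entry, $\liminf H^n\le\liminf Q^n\le\limsup Q^n\le\limsup H^n$;*

*(b) every limit point $(Q,\pi)$ satisfies $\operatorname{reg}(Q,\pi)\le\eta$.*

***Proof.*** At each visit to $s$, every joint action has conditional probability at least $(\varepsilon/m)^K$. The martingale strong law gives $\liminf\upsilon^n(s,a)/\phi^n(s)>0$. So every pair $(s,a)$ is visited infinitely often, and (A1)–(A2) give $\alpha_n=o(\gamma_n)$.

(a) Fix an entry $(k,s,a)$ and put $\kappa_n=\alpha_n\mathbb I_{\{(s^n,a^n)=(s,a)\}}$. For this entry, step 3 reads

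$$Q^{n+1}=(1-\kappa_n)Q^n+\kappa_n(H^n+\xi_n),\tag{3}$$

where $\xi_n$ is bounded and has mean zero given the history through $a^n$. Apply Lemma I to $Q^n$ and to $-Q^n$.

(b) Fix $k$ and $s$, drop them from the notation, and consider only the stages at which $s$ is visited. Let $D^n=\mathcal R(Q^n,\pi_s^n)-R^n$. Bilinearity of $\mathcal R$ and steps 2 and 4 give

$$D^{n+1}=(1-\gamma_n)\,[D^n+\mathcal R(Q^{n+1}-Q^n,\pi^n_s)].$$

The second term in the bracket is $O(\alpha_n)=o(\gamma_n)$, so $D^n\to0$ by Lemma I. It remains to bound $R^n$.

Let $X^n=\mathcal R(Q^n,e_{a^n})$, and let $q_j$ be the conditional mean of $Q_k^n(s,j,a^n_{-k})$ given the history through $s^n$. The agents randomize independently, so the conditional mean of $\langle(R^n)^+,X^n\rangle$ is

$$\sum_{i,j}(R^n_{ij})^+p_i(q_j-q_i)\le\sum_{i,j}\Upsilon(R^n_{ij})\,p_i(q_j-q_i)+2Lm\delta=\mu\,(pT-p)\cdot q+2Lm\delta\le\frac{\eta^2}{2}.$$

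The last step uses (2).

Let $\Phi_n$ be the squared Euclidean norm of $(R^n)^+$. Entrywise, $R^{n+1}\le(1-\gamma_n)(R^n)^++\gamma_n(X^n+o(1))$. Taking positive parts and squaring gives

$$\Phi_{n+1}\le(1-\gamma_n)\Phi_n+\gamma_n\big(2\langle(R^n)^+,X^n\rangle+o(1)\big).$$

Lemma I now yields $\limsup\Phi_n\le\eta^2$. ∎

### C. The Corrected Theorem

We return to a fixed transition kernel.

**Theorem I.** *Under (A1)–(A3), almost surely, every limit point $(Q,\pi)$ of CNR$Q$ satisfies the following.*

*(a) In every game, $\operatorname{reg}(Q,\pi)\le\eta$, and hence $\operatorname{gap}(\pi)\le\eta+2\|Q-Q^\pi\|$.*

*(b) In every game,*
$$\|Q-Q^\pi\|\le\frac{\rho L}{1-\rho}\limsup_n\|\pi^n-\pi\|_1.$$
*In particular, on the event that $\pi^n$ converges, its limit $\pi$ satisfies $Q^n\to Q^\pi$ and $\operatorname{gap}(\pi)\le\eta$.*

*(c) If $K=1$, or if $K=2$ and $r_2=-r_1$, then $\|Q-Q^\pi\|\le2\rho m\eta/(1-\rho)^2$. So Claim (C) holds for these games.*

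***Proof.*** Part (a) is Lemma II(b) together with (1).

For the other parts, fix a sample path on which Lemma II holds. Suppose that a table $Q^*$ and a number $\zeta$ satisfy

$$\|H(Q',\pi')-Q^*\|\le\rho\,(\|Q'-Q^*\|+\zeta)\quad\text{at every limit point }(Q',\pi').\tag{4}$$

By Lemma II(a), $\Delta=\limsup\|Q^n-Q^*\|$ satisfies $\Delta\le\rho(\Delta+\zeta)$. Hence both $Q$ and $H(Q,\pi)$ lie within $\rho\zeta/(1-\rho)$ of $Q^*$.

(b) Condition (4) holds with $Q^*=Q^\pi$ and $\zeta=L\limsup\|\pi^n-\pi\|_1$.

(c) A single agent can be given an opponent with one action, so assume $K=2$. Then $Q_2^n=-Q_1^n$ for all $n$. Let $\operatorname{val}$ denote the value of a matrix game, which is 1-Lipschitz in the maximum norm. At a limit point $(Q',\pi')$, summing each agent's regrets over its recommended actions gives

$$|V_{1,s}(Q',\pi')-\operatorname{val}Q'_1(s,\cdot)|\le m\eta.$$

Let $Q_1^*=-Q_2^*$ be the fixed point of Shapley's contraction $Q_1\mapsto g_1+\rho\mathcal P\operatorname{val}Q_1$ [15]. Then (4) holds with $\zeta=m\eta$. Therefore

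$$\|Q-Q^\pi\|\le\frac{\|Q-H(Q,\pi)\|}{1-\rho}\le\frac{2\rho m\eta}{(1-\rho)^2}.\qquad∎$$

## V. FAILURE OF CONVERGENCE

We now return to the game $\Gamma_\theta$ of II.C. We solve its stage games, show that a box around its equilibria repels the mean dynamics, and then pass to the stochastic algorithm.

### A. The Stage Games

For a distribution $x$ on pairs $(i,j)$, put $y=x(j=2)$ and $z=1-2x(i=2)$. Define the continuous non-decreasing function

$$Y(w)=\begin{cases}0,&w\le0,\\ w/(1+w),&0\le w\le2,\\ (w+2)/(w+4),&w\ge2.\end{cases}$$

**Lemma III.** *Every CE $x$ of the bimatrix game $(M(w),N)$ has $y=Y(w)$ and $\langle x,N\rangle=0$. Moreover, $z$ is constrained as follows.*

| $w<0$ | $w=0$ | $0<w<2$ | $w=2$ | $w>2$ |
|---|---|---|---|---|
| $z=-1$ | $z\in[-1,0]$ | $z=0$ | $z\in[0,1]$ | $z=1$ |

***Proof.*** Column 3 is strictly dominated, so it is unused. If $w<0$, iterated strict dominance then removes row 1, column 2 and row 3. This leaves $(2,1)$.

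Let $w\ge0$ and $t=Y(w)<1$. If column 2 has probability $v$, the three rows earn $(1-v)w$, $v$ and $4v-2$. The number $t$ is the unique solution of $(1-t)w=\max(t,4t-2)$. So row 1 is a best reply only if $v\le t$, and rows 2 and 3 only if $v\ge t$. The row player's CE conditions therefore imply

$$(1-t)x_{12}\le tx_{11},\qquad tx_{i1}\le(1-t)x_{i2}\quad(i=2,3).$$

The column player's conditions give $x_{11}\le x_{21}+x_{31}$ and $x_{22}+x_{32}\le x_{12}$. Together,

$$(1-t)x_{12}\le tx_{11}\le t(x_{21}+x_{31})\le(1-t)(x_{22}+x_{32})\le(1-t)x_{12}.$$

Equality holds throughout. Thus column 2 has conditional probability $t$ given any row that is used, and so $y=t$. Also $\langle x,N\rangle=x_{12}-x_{22}-x_{32}=0$.

Row 1 has probability at most $1/2$, and exactly $1/2$ if $t>0$. Every row that is used is a best reply to $t$. Hence row 3 is unused if $w<2$, and row 2 is unused if $w>2$. The table follows. ∎

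### B. The Mean Field

Put $C=2L/(1-\rho)$, so that $2L+\rho C=C$. Let $\mathcal Z_\theta$ be the set of pairs $(Q,\pi)$ with $\pi\in\Pi$ such that

$$\operatorname{reg}(Q,\pi)\le\theta^2,\qquad |Q_k(s,a)-g_k(s,a)|\le C\tau(s,a)\quad\text{for all }k,s,a.$$

We will see that $\mathcal Z_\theta$ contains all equilibria and all limit points of the algorithm. For $k=1,2$, let $y_k,z_k$ be the statistics $y,z$ of the distribution $\pi_k$ at state $k$. Define

$$w_k=\frac{Q_k(k,1,1)}{\theta},\qquad f_k=\frac{H_k(Q,\pi)(k,1,1)}{\theta}-w_k,\qquad d(w)=\max_k|w_k-1|.$$

Thus $f_k$ is the mean drift of $w_k$.

**Lemma IV.** *For all sufficiently small $\theta$, the following hold on $\mathcal Z_\theta$, for $k=1,2$:*

*(a) $|y_k-Y(w_k)|\le1/100$;*

*(b) if $f_1=f_2=0$, then $|y_k-1/2|\le1/100$;*

*(c) if $d(w)=|w_k-1|=1/2$, then $(w_k-1)f_k>0$.*

***Proof.*** On $\mathcal Z_\theta$, with implied constants depending only on $\rho$,

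$$Q_k(k,i,j)=10\,\mathbb I_{\{j=2\}}+\theta M(w_k)_{ij}+O(\theta^2),$$
$$Q_{\bar k}(k,i,j)=N_{ij}+b_{\bar k}(1-2\,\mathbb I_{\{i=2\}})+O(\theta).$$

The indicator terms depend only on the opponent's action, so they cancel in the regrets. Hence $\pi_k$ satisfies the CE inequalities of $(M(w_k),N)$ up to $O(\theta)$. Since $V_{k,0}=O(\theta^2)$, we also have

$$f_k=-4+V_{k,1}+V_{k,2}-w_k+O(\theta)=10y_k-4-w_k+\langle\pi_{\bar k},N\rangle+b_kz_{\bar k}+O(\theta).$$

Suppose that one of (a)–(c) fails at points of $\mathcal Z_\theta$ along a sequence $\theta\to0$. Because $|w_k+4|\le C$, we may assume that $w$, $\pi_1$ and $\pi_2$ converge. In the limit, $\pi_k$ is a CE of $(M(w_k),N)$. Lemma III then gives $y_k=Y(w_k)$, which rules out a failure of (a). It also gives

$$f_1=F(w_1)+7z_2,\qquad f_2=F(w_2)-7z_1,\qquad\text{where } F(w)=10Y(w)-4-w.$$

On $[0,2]$ we have $F(w)=(w-1)(4-w)/(1+w)$, which has the sign of $w-1$.

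For (c), both $w_1$ and $w_2$ lie in $[1/2,3/2]$, so $z_1=z_2=0$. Then $(w_k-1)f_k=(w_k-1)F(w_k)>0$, a contradiction.

For (b), we have

$$F(w_1)=-7z_2,\qquad F(w_2)=7z_1.\tag{5}$$

Now $F\le6$ on $[0,\infty)$ and $F\ge-6$ on $(-\infty,2]$. So for $\sigma=\pm1$, the equation $F(w_k)=7\sigma$ forces $z_k=-\sigma$. By (5), $z_1=\sigma$ would imply $z_2=-\sigma$ and then $z_1=-\sigma$, which is impossible. Likewise $z_2=\sigma$ would imply $z_1=\sigma$, which we have just excluded. Thus $|z_k|<1$, and so $w_k\in[0,2]$ for both $k$.

The table in Lemma III now shows that $z_kF(w_k)>0$ unless $z_k=0$. But (5) gives $z_1F(w_1)+z_2F(w_2)=0$. Hence $z_1=z_2=0$, so $F(w_k)=0$. This gives $w_k=1$ and $y_k=1/2$, a contradiction. ∎

### C. The Stochastic Process

Fix $\theta\le1/C$ small enough for Lemma IV. This choice depends only on $\rho$.

**Theorem II.** *Run CNR$Q$ in $\Gamma_\theta$ from any initial state, with any steps satisfying (A1)–(A2), and with any $\varepsilon>0$ and $\delta\ge0$ such that $\eta\le\theta^2$. With positive probability, $\pi^n$ does not converge, and each of its limit points is at $\|\cdot\|_1$-distance at least $1/10$ from every stationary CE. In particular, Claim (C) and ([1], Theorem II) are false.*

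***Proof.*** Let $\mathcal P'$ be the kernel obtained by replacing $\tau$ with the constant $\theta^2$. We will compare CNR$Q$ with an auxiliary process that sometimes uses $\mathcal P'$.

*Step 1: Limit points lie in $\mathcal Z_\theta$.* Let the kernel at each stage be $\mathcal P$ or $\mathcal P'$, chosen according to the past, and let $\tau^n$ be the corresponding function. All transition probabilities are bounded below, so (A3) holds and Lemma II applies. We have

$$|H_k^n(s,a)-g_k(s,a)|\le2L\tau^n(s,a)+\rho\max_{a'}|Q^n_k(0,a')|.$$

At state $0$, Lemma II(a) shows that $h=\limsup_n\max_{k,a}|Q_k^n(0,a)|$ satisfies $h\le2L\theta^2+\rho h$. So $h\le C\theta^2$. Applying Lemma II(a) to every entry now gives

$$\limsup_n|Q_k^n(s,a)-g_k(s,a)|\le C\limsup_n\tau^n(s,a).\tag{6}$$

Together with Lemma II(b), this puts all limit points in $\mathcal Z_\theta$, almost surely.

The same two estimates apply to the equation $Q^\pi=H(Q^\pi,\pi)$. So for every stationary CE $\pi$, the pair $(Q^\pi,\pi)$ lies in $\mathcal Z_\theta$, and it has $f_1=f_2=0$.

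*Step 2: The auxiliary process eventually uses only $\mathcal P$.* The agents run CNR$Q$ unchanged. At stage $n$, the environment uses $\mathcal P'$ if $d(w^n)\le1/3$ and $\mathcal P$ if $d(w^n)\ge1$. Otherwise it keeps the kernel of the previous stage. Note that $d(w^0)=1$.

Almost surely, no run of $\mathcal P'$ lasts forever. If one did, (6) would give $\limsup|w_k^n+4|\le C\theta\le1$, and $d(w^n)$ would eventually exceed $1$.

Suppose there are infinitely many runs of $\mathcal P'$. Between consecutive runs, $d(w^n)$ falls from at least $1$ to at most $1/3$ while $\mathcal P$ is in use. Take $\kappa^k_n$ and $\xi^k_n$ from (3) for the entry $Q_k(k,1,1)$, and set

$$\tilde w_k^n=w_k^n+\theta^{-1}\sum_{l\ge n}\kappa^k_l\xi^k_l .$$

Then $\tilde w^n-w^n\to0$ and $\tilde w^{n+1}-\tilde w^n\to0$. At every stage that uses $\mathcal P$,

$$\tilde w_k^{n+1}-\tilde w_k^n=\kappa_n^k\,f_k(Q^n,\pi^{n+1}).$$

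At infinitely many such stages, $d(\tilde w^n)>1/2\ge d(\tilde w^{n+1})$. At each of them, some $k$ has $|\tilde w_k^n-1|>1/2\ge|\tilde w_k^{n+1}-1|$, and therefore $(\tilde w_k^n-1)f_k(Q^n,\pi^{n+1})<0$. Passing to a subsequence, we obtain a point of $\mathcal Z_\theta$ with $d(w)=|w_k-1|=1/2$ and $(w_k-1)f_k\le0$. This contradicts Lemma IV(c).

So, almost surely, the auxiliary process eventually uses only $\mathcal P$ and has $d(w^n)>1/3$.

*Step 3: Transfer to CNR$Q$.* There are countably many finite histories. Hence there is one, $(s^0,a^0,\dots,s^{n_0})$, such that with positive probability the auxiliary process follows it and then uses $\mathcal P$ at every stage $n\ge n_0$.

This history also has positive probability under the true process, because the action rule is the same and all entries of $\mathcal P$ are positive. Given this history, the two processes have the same law until the first $n\ge n_0$ with $d(w^n)\le1/3$. Consequently the event

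$$E=\{d(w^n)>1/3\text{ for all }n\ge n_0\}$$

has positive probability under the true process.

*Step 4: Distance from equilibrium.* Almost surely on $E$, every limit point lies in $\mathcal Z_\theta$ and has $d(w)\ge1/3$. We have $Y(2/3)=2/5$ and $Y(4/3)=4/7$. By Lemma IV(a), some $k$ therefore satisfies

$$|y_k-1/2|\ge1/14-1/100.\tag{7}$$

By Step 1 and Lemma IV(b), every stationary CE has $|y_k-1/2|\le1/100$ for both $k$. The $\|\cdot\|_1$-distance between the two policies is thus at least $2(1/14-1/50)>1/10$.

Finally, if $\pi^n$ converged to some $\pi$, Theorem I(b) would give $Q^n\to Q^\pi$. The limit point would then have $f_1=f_2=0$, and Lemma IV(b) would contradict (7). ∎

By compactness, the limit points in Theorem II also have gap at least a positive constant. This constant depends only on the game, and not on $\varepsilon$, $\delta$ or the step sizes.

## VI. CONCLUSIONS

CNR$Q$ learns approximate CE of the stage games defined by its current $Q$-tables, but those tables need not settle. The convergence theorem of [1] therefore fails, already with two agents, slack constraints and positive transition probabilities. Its conclusion holds, up to the exploration error, when the policy iterates converge and in single-agent and two-agent zero-sum games.

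Our positive results concern frozen multipliers, and we make no claim about the dual iterates when constraints bind. The counterexample shows failure with positive probability, which suffices to refute almost sure convergence. We have not determined whether that probability is one.
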